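# SHARP GAPS BETWEEN LATTICE AND DIRECTED SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portfolios can be insured at minimum cost without knowledge of prices exactly when the space of marketed payoffs is a lattice. We ask how close to the minimum one can come when this space is only directed. For a directed subspace of $\mathbb{R}^m$, the sum of two positive vectors is their least upper bound up to a factor of $2$. We prove that if any smaller factor can be achieved for all positive pairs, then the subspace is a lattice. If one of the two vectors is a fixed order unit, as in the insurance problem, the sharp threshold is $3/2$. We give a formula for the best factor and show that computing it is NP-hard. Both thresholds hold in every directed, Archimedean, uniformly complete space. The proof also gives a Stone–Weierstrass theorem with optimal multiplicative tolerance.

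*2020 Mathematics Subject Classification.* Primary 46A40; Secondary 46A55, 06F20, 91G10.

*Key words and phrases.* Lattice-subspace, directed order, approximate supremum, portfolio insurance, Choquet simplex.

## 1. Introduction

An investor who holds a payoff $u\ge 0$ and wants a guaranteed floor $e$ has to buy a marketed payoff that dominates both. Aliprantis, Brown and Werner [3] proved that the cheapest such payoff can always be chosen independently of prices if and only if the marketed subspace $W\subseteq\mathbb{R}^m$ is a lattice in the coordinate-wise order. One might hope that many more markets qualify once the investor agrees to overpay by a few percent. We show that no new market qualifies until the overpayment reaches fifty percent.

Let $V$ be a real ordered vector space with positive cone $V^+$, and assume that $V$ is *directed*, i.e., $V=V^+-V^+$. For $u,v\in V^+$ and $C\ge1$, we call $w\in V$ a *$C$-supremum* of $u$ and $v$ if

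- $w\ge u$ and $w\ge v$, and
- $w\le Cz$ for every $z\in V$ with $z\ge u$ and $z\ge v$.

For a subspace of $\mathbb{R}^m$, the second condition says that, at all arbitrage-free prices, $w$ costs at most $C$ times as much as the cheapest upper bound. A $1$-supremum is a supremum, and $u+v$ is always a $2$-supremum.

For $e\in V^+$, let $V_e$ be the space of all $x\in V$ with $-te\le x\le te$ for some $t>0$, and let $\|x\|_e$ be the infimum of such $t$. The vector $e$ is an *order unit* if $V_e=V$. The space $V$ is *Archimedean* if $nx\le y$ for all $n\in\mathbb{N}$ implies $x\le0$. It is *uniformly complete* if, moreover, every $(V_e,\|\cdot\|_e)$ is a Banach space. Subspaces of $\mathbb{R}^m$ have both properties.

We study two constants, the second for an order unit $e$:
$$\gamma(V)=\inf\{C:\ \text{all } u,v\in V^+\text{ have a $C$-supremum}\},$$
$$\rho(V,e)=\inf\{C:\ u \text{ and } e\text{ have a $C$-supremum for all }u\in V^+\}.$$
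Thus $1\le\rho\le\gamma\le2$, and both constants equal $1$ in a lattice. Our main result (Theorem 4.1) is that a directed, Archimedean, uniformly complete space which is not a lattice satisfies
$$\gamma(V)=2\qquad\text{and}\qquad\rho(V,e)\ge 3/2\ \text{ for every order unit } e .$$
Every value of $\rho$ in $[3/2,2)$ already occurs for a subspace of $\mathbb{R}^4$.

In [1], Abramovich, Aliprantis and Polyrakis characterized the lattice-subspaces of $\mathbb{R}^m$. In [7], Del Valle, Kreinovich and Wojciechowski gave polynomial-time tests for lattice order and for directed order. Our question concerns the subspaces that fail their first test and pass the second. The cheapest hedge at given prices is studied in [4]. In [5], Aubrun, Lami, Palazuelos and Plávala showed that every closed, generating, non-lattice cone in finite dimensions is detected by a planar configuration, the kite–square sandwiching. Our witnesses are in the same spirit, although we do not use that result. The exact case $C=1$ of our density theorem is classical, see [13] and [6]. We know of no earlier treatment of $\gamma$ or $\rho$.

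Section 2 settles the question for subspaces of $\mathbb{R}^m$ by linear programming. In infinite dimensions the relevant programs need not be bounded or have solutions, and Section 3 gives a different argument for spaces of continuous functions. Section 4 deduces the main result, together with a sharp quantitative form of the Choquet–Meyer uniqueness theorem.

## 2. Coordinate-wise Order

We write $x(i)$ for the $i$-th component of $x\in\mathbb{R}^m$, $\|x\|$ for the maximum norm, $\mathbf 1$ for $(1,\dots,1)$, and $\max(u,v)$ for the coordinate-wise maximum. The facts we use about polyhedra and linear programming are in [11].

Let $W\ne\{0\}$ be a directed subspace of $\mathbb{R}^m$ of dimension $n$, and let $e$ be an order unit of $W$, for example the sum of a basis of positive vectors. Delete the coordinates at which $e$ vanishes, and divide each remaining coordinate by $e(i)$. Now $e=\mathbf 1$. Let $y_i\in W^*$ be the functional $x\mapsto x(i)$. Delete, one at a time, any coordinate whose functional is a nonnegative combination of the other remaining ones. This leaves a pre-fundamental set of indices in the sense of [7].

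None of these steps changes $W$ as an ordered space. We may therefore assume that $W$ is *reduced*: $\mathbf 1\in W$, and no $y_i$ is a nonnegative combination of the others. For a reduced subspace, the following algorithm either reports a lattice or returns a pair of vectors exhibiting both gaps.

&emsp;input a basis of $W\subseteq\mathbb{R}^m$; $n:=\dim W$
&emsp;if $m=n$
&emsp;&emsp;**WITNESS**$(W):=$ `lattice`
&emsp;else
&emsp;&emsp;choose $k$ such that $\{y_i: i\ne k\}$ spans $W^*$
&emsp;&emsp;find $x\in W$ maximizing $x(k)$ subject to $0\le x(i)\le1$ for $i\neq k$
&emsp;&emsp;$M:=x(k)$; $\ x':=(M\mathbf 1-x)/(M-1)$
&emsp;&emsp;if $M\ge2$ then **WITNESS**$(W):=(x,x')$ else **WITNESS**$(W):=(x',x)$

To prove that it is correct, we first describe $C$-suprema in coordinates.

**Lemma 2.1.** *Let $W$ be reduced. For every $k$ there is $z_k\in W$ with $z_k(k)=0$ and $z_k(i)\ge1$ for $i\ne k$. A vector $w\in W$ is a $C$-supremum of $u,v\in W^+$ if and only if*
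$$\max(u,v)\le w\le C\max(u,v).$$

*Proof.* All the $y_i$ lie in the hyperplane $\{y\in W^*:y(\mathbf 1)=1\}$, and $y_k$ is outside the convex hull of the others. Hence some affine function on this hyperplane vanishes at $y_k$ and is at least $1$ at the other $y_i$. This function is evaluation at a vector $z_k\in W$.

Put $h=\max(u,v)$. The vector $h(k)\mathbf 1+\|h\|z_k\in W$ is an upper bound of $u$ and $v$ with $k$-th component $h(k)$. So a $C$-supremum satisfies $w(k)\le Ch(k)$ for every $k$. The converse holds because every upper bound dominates $h$. □

**Definition 2.2.** Let $W$ be reduced. A set $T$ of indices is *spanning* if $\{y_i:i\in T\}$ spans $W^*$. For such $T$, put
$$M(T)=\max\{\|x\|:\ x\in W^+,\ x(i)\le1\text{ for all }i\in T\}.$$
The *height* $H(W)$ is the largest of the numbers $M(T)$.

The maximum exists because a vector of $W$ is determined by its components in $T$. Taking $x=\mathbf 1$ shows that $M(T)\ge1$.

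**Lemma 2.3.** *Let $W$ be reduced, let $T$ be spanning with $M=M(T)>1$, and let $x$ attain $M(T)$. Put $x'=(M\mathbf 1-x)/(M-1)\in W^+$.*

(a) *If $x$ and $\mathbf 1$ have a $C$-supremum, then $C\ge2-1/M$.*

(b) *If $x'$ and $\mathbf 1$ have a $C$-supremum, then $C\ge1+1/M$.*

(c) *If $x$ and $x'$ have a $C$-supremum, then $C\ge2$.*

*Proof.* Choose $k$ with $x(k)=M$. Then $x$ maximizes $y_k$ under the constraints of Definition 2.2. By duality and complementary slackness,
$$y_k=\sum_i p_iy_i-\sum_iq_iy_i,\qquad p_i,q_i\ge0,$$
where $p_i>0$ only if $x(i)=1$, and $q_i>0$ only if $x(i)=0$. Evaluation at $x$ gives $\sum p_i=M$, and evaluation at $\mathbf 1$ gives $\sum q_i=M-1$. The $C$-supremum $w$ in question satisfies
$$\sum_ip_iw(i)=w(k)+\sum_iq_iw(i).\tag{2.1}$$

If $p_i>0$, then $x(i)=x'(i)=1$, so $w(i)\le C$ by Lemma 2.1. Thus the left side of (2.1) is at most $CM$ in all three cases. If $q_i>0$, then $x'(i)=M/(M-1)$. Thus the right side is at least $M+(M-1)$ in case (a), at least $1+M$ in case (b), and at least $M+M$ in case (c). □

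**Theorem 2.4.** *Let $W\subseteq\mathbb{R}^m$ be reduced and of dimension $n$. If $m=n$, then $W$ is a lattice. If $m>n$, then* **WITNESS** *returns $u,v\in W^+$ such that $u$ and $v$ have no $C$-supremum with $C<2$, while $u$ and $\mathbf 1$ have no $C$-supremum with $C<3/2$. For rational input, the algorithm and the preceding reduction take polynomial time.*

*Proof.* If $m=n$, then $W=\mathbb{R}^m$. If $m>n$, the $y_i$ are linearly dependent, so there is an index $k$ for which $T=\{i:i\ne k\}$ is spanning. For small $\delta>0$, the vector $(1+\delta)\mathbf 1-\delta z_k$ is feasible for the program in the algorithm. Hence $M>1$, $x\in W^+$, and $x$ attains $M(T)=M$.

Lemma 2.3(c) gives the first assertion about $u$ and $v$. The second follows from Lemma 2.3(a) if $M\ge2$, and from Lemma 2.3(b) if $M<2$. The reduction solves one linear program per coordinate, and **WITNESS** adds a Gaussian elimination and one more linear program. □

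We next show that the vectors of Lemma 2.3(a) include the worst case.

**Theorem 2.5.** *Every reduced subspace $W$ satisfies*
$$\rho(W,\mathbf 1)=2-\frac1{H(W)},$$
*and the infimum defining $\rho(W,\mathbf 1)$ is attained.*

*Proof.* Write $H=H(W)$ and $C=2-1/H$. The inequality $\rho\ge C$ is trivial if $H=1$ and follows from Lemma 2.3(a) otherwise.

For the converse, let $u\in W^+$ and $S=\{i:u(i)\le1\}$. The polyhedron
$$Q=\{z\in W:\ 0\le z(i)\le1\text{ for }i\in S,\ \ z(i)\ge1\text{ for }i\notin S\}$$
contains $u$ and contains no line. So $u=u'+r$, where $u'$ is a convex combination of vertices of $Q$, and $r\in W^+$ vanishes on $S$. For a vertex $z$, the set $\{i:z(i)\in\{0,1\}\}$ is spanning, whence $\|z\|\le H$. Therefore $0\le u'\le H\mathbf 1$, and the vector $w'=\mathbf 1+(1-1/H)u'$ satisfies
$$\max(u',\mathbf 1)\le w'\le C\max(u',\mathbf 1).$$
Since $u'\in Q$ and $r$ vanishes on $S$, we have $\max(u,\mathbf 1)=\max(u',\mathbf 1)+r$. By Lemma 2.1, $w'+r$ is a $C$-supremum of $u$ and $\mathbf 1$. □

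**Example 2.6.** For $0<\theta\le1/2$, let
$$W_\theta=\Big\{x\in\mathbb{R}^4:\ \theta x(1)+(1-\theta)x(2)=\tfrac12x(3)+\tfrac12x(4)\Big\}.$$
The only linear relation among the $y_i$ has two coefficients of each sign, so $W_\theta$ is reduced. The minimal spanning sets are the four triples, and their values $M(T)$ are $1/\theta$, $1/(1-\theta)$, $2$ and $2$. Hence $\rho(W_\theta,\mathbf 1)=2-\theta$, which takes every value in $[3/2,2)$. As $\theta\to0$, the spaces $W_\theta$ converge to a lattice-subspace, and yet $\rho$ tends to $2$.

By Theorem 2.4, the cases $\rho=1$ and $\rho\ge3/2$ can be distinguished in polynomial time. The exact value is harder to obtain. The height resembles the condition measures of linear programming, for which hardness results are known (cf. [14]).

**Theorem 2.7.** *Computing $\rho(W,\mathbf 1)$ from a rational basis of a reduced subspace $W$ is NP-hard.*

*Proof.* By Theorem 2.5, it suffices to consider $H(W)$. Let $\kappa(W)$ be the largest ratio of two positive components of a vector on an extreme ray of $W^+$. For reduced $W$ we have
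$$\kappa(W)\le H(W)\le n\,\kappa(W).\tag{2.2}$$
Indeed, the zero set of an extreme vector, together with the index of its smallest positive component, is spanning. This gives the first inequality. Conversely, a vector $x\in W^+$ that is at most $1$ on a spanning set $T$ is a sum of at most $n$ nonzero extreme vectors. Each of them has a component in $(0,1]$ at some index of $T$, so each has norm at most $\kappa(W)$.

Consider an instance of the NP-complete problem SUBSET SUM [9], with positive integers $a_1,\dots,a_d$ and target $t$. We may assume that $a_i\le t<N:=\sum_j a_j$ for all $i$. Put $\eta=1/(16(d+1)N^5)$, and let $U\subseteq\mathbb{R}^{2d+1}$ consist of the vectors
$$\Big(z_1,\dots,z_d,\ z_0-z_1,\dots,z_0-z_d,\ (t+\eta)z_0-\sum_i a_iz_i\Big).$$
Then $U^+$ is the cone over the polytope $R=\{z\in[0,1]^d:\sum a_iz_i\le t+\eta\}$, none of whose $2d+1$ inequalities is redundant. The vector $e$ given by $z_0=1$ and $z_1=\dots=z_d=1/(2N)$ has all its components in $[1/(2N),N]$. Coordinate-wise division by $e$ turns $U$ into a reduced subspace $W$ of dimension $d+1$, and it changes $\kappa$ by a factor of at most $2N^2$.

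If some subset has sum $t$, the corresponding vertex of $R$ gives an extreme vector with components $1$ and $\eta$. Then (2.2) yields $H(W)\ge1/(2N^2\eta)=8(d+1)N^3$.

Suppose that no subset has sum $t$. A vertex of $R$ that is a vertex of the cube gives a vector whose positive components lie in $[1,N]$. At any other vertex the last inequality is tight and exactly one $z_i$ is fractional. There $z_i=(t+\eta-s)/a_i$ for a subset sum $s$ with $s\le t-1$ and $s+a_i\ge t+1$, so the positive components lie in $[1/(2N),1]$. Hence $\kappa(U)\le2N$, and (2.2) yields $H(W)\le4(d+1)N^3$. □

## 3. Pointwise Order

In this section $\Omega$ is a compact Hausdorff space, and $A$ is a linear subspace of the real space $C(\Omega)$ that contains $1$ and separates points. It need not be closed. All measures are finite Radon measures.

Let $P$ be the cone of positive linear functionals on $A$, and write $a\preceq b$ if $b-a\in P$. A signed measure $\sigma$ defines a functional $[\sigma]$ on $A$ by integration. By the Hahn–Banach theorem, every $a\in P$ equals $[\alpha]$ for some positive measure $\alpha$. We write $|a|=a(1)$ for $a\in P$, and $|\nu|$ for the mass of a positive measure $\nu$. Note that $|a|=0$ implies $a=0$.

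In (2.1), a measure on which $x=x'=1$ was split, as a functional, into a part that annihilates $x'$ and a part that annihilates $x$. The following theorem recovers this configuration approximately.

**Theorem 3.1.** *Let $\mu_1\ne\mu_2$ be probability measures with $[\mu_1]=[\mu_2]$, let $1\le p<\infty$, and let $\varepsilon>0$. Then there are $u,v\in A^+$, a probability measure $\nu\ll\mu_1+\mu_2$, and $a,b\in P$ with $[\nu]=a+b$ such that*
$$\|u-1\|_{L^p(\nu)}+\|v-1\|_{L^p(\nu)}+a(v)+b(u)<\varepsilon.\tag{3.1}$$

It suffices to treat $p>1$. Fix such a $p$, its conjugate exponent $q\in(1,\infty)$, and $\varepsilon$. We will show that failure of the conclusion forces a Radon–Nikodym property for functionals (Lemma 3.5), and that this property is incompatible with $\mu_1\neq\mu_2$.

**Definition 3.2.** A positive measure $\lambda$ is *rigid* if (3.1) fails for all $u,v\in A^+$, all probability measures $\nu\ll\lambda$, and all $a,b\in P$ with $[\nu]=a+b$.

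If $\lambda$ is rigid, then so is every positive measure absolutely continuous with respect to $\lambda$.

**Lemma 3.3.** *Let $\nu\ne0$ be rigid, and let $[\nu]=a+b$ with $a,b\in P$. Then there are $f,g\in L^q(\nu)$ with $\int|f|^q\,d\nu\le|\nu|$ and $\int|g|^q\,d\nu\le|\nu|$ such that*
$$[f\nu]\preceq a,\qquad[g\nu]\preceq b,\qquad\int f\,d\nu+\int g\,d\nu\ge\varepsilon|\nu|.$$

*Proof.* By homogeneity we may take $|\nu|=1$. The unit ball $B$ of $L^q(\nu)$ is convex and weakly compact. The function $\Phi(u,g)=\int g(1-u)\,d\nu+b(u)$ on $A^+\times B$ is affine and continuous in each variable. By the minimax theorem [12],
$$d_b:=\inf_{u\in A^+}\big(\|u-1\|_{L^p(\nu)}+b(u)\big)=\inf_{u\in A^+}\max_{g\in B}\Phi(u,g)=\max_{g\in B}\inf_{u\in A^+}\Phi(u,g).$$
Let $g$ attain the last maximum. The linear function $b-[g\nu]$ is bounded below on the cone $A^+$, so it is nonnegative there. Thus $[g\nu]\preceq b$ and $\int g\,d\nu=d_b$. In the same way we find $f\in B$ with $[f\nu]\preceq a$ and $\int f\,d\nu=d_a$. Rigidity gives $d_a+d_b\ge\varepsilon$. □

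**Lemma 3.4.** *Let $\lambda$ be rigid, and let $F$ be the set of all $a\in P$ such that $a\preceq[\nu]$ for some positive $\nu\ll\lambda$. For $a\in F$, let $c(a)$ be the infimum of $|\nu|$ over these measures. Then $c(a)=|a|$.*

*Proof.* The function $c$ is positively homogeneous, and $c(a)\ge|a|$. We may assume that $F\ne\{0\}$, and we must show that
$$L:=\sup\{c(a):a\in F,\ |a|=1\}$$
equals $1$. We will use the inequality
$$(1+x)^+\le1+x+|x|^q\qquad(x\in\mathbb{R}).\tag{3.2}$$

Fix $a\in F$ with $|a|=1$. Choose positive $\nu_j\ll\lambda$ with $a\preceq[\nu_j]$ and $|\nu_j|\to c(a)$, and put $b_j=[\nu_j]-a$. Let $f_j,g_j$ be given by Lemma 3.3, and put $s_j=\int f_j\,d\nu_j$ and $t_j=\int g_j\,d\nu_j$.

We first show that $L$ is finite. For $0<r\le1$,
$$a\preceq[\nu_j]-rb_j\preceq[(1-rg_j)^+\nu_j].$$
By (3.2), $c(a)\le(1+r^q)|\nu_j|-rt_j$. Hence $\limsup t_j\le r^{q-1}c(a)$ for every such $r$, and so $\limsup t_j\le0$. Since $s_j+t_j\ge\varepsilon|\nu_j|$, we obtain
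$$\liminf s_j\ge\varepsilon c(a)\ge\varepsilon.\tag{3.3}$$
On the other hand, $[f_j\nu_j]\preceq a$ gives $s_j\le1$. Thus $c(a)\le1/\varepsilon$, and $1\le L\le1/\varepsilon$.

Now put $a_j=a-[f_j\nu_j]\in P$. Since $a_j\preceq[(1-f_j)^+\nu_j]$, we have $a_j\in F$, and $c(a_j)\le L|a_j|=L(1-s_j)$. For $r>0$,
$$(1+r)a=a+r[f_j\nu_j]+ra_j\preceq[(1+rf_j)^+\nu_j]+ra_j .$$
By (3.2) again,
$$(1+r)c(a)\le(1+r^q)|\nu_j|+rs_j+rL(1-s_j)=(1+r^q)|\nu_j|+rL-r(L-1)s_j.$$
Let $j\to\infty$ and use (3.3). After subtracting $c(a)$ and dividing by $r$, we get
$$c(a)\le r^{q-1}c(a)+L-(L-1)\varepsilon .$$
Letting $r\to0$ and taking the supremum over $a$ gives $L\le L-(L-1)\varepsilon$. Hence $L=1$. □

The next step shows that the infimum is attained. We use Ekeland's principle [8] in the following form: if $\varphi$ is continuous and bounded below on a nonempty complete metric space, and $\delta>0$, then some point $x$ satisfies $\varphi(x)-\varphi(x')\le\delta\, d(x,x')$ for all $x'$.

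**Lemma 3.5.** *Let $\lambda$ be rigid, and let $a\in P$ satisfy $a\preceq[\lambda]$. Then $a=[\nu]$ for some positive $\nu\ll\lambda$.*

*Proof.* The set $S$ of positive $\nu\ll\lambda$ with $a\preceq[\nu]$ is nonempty and complete in the total variation norm. So there is $\nu\in S$ with
$$|\nu|-|\nu'|\le\tfrac14\|\nu-\nu'\|\qquad\text{for all }\nu'\in S.\tag{3.4}$$
Put $b=[\nu]-a\in P$, and suppose that $|b|>0$.

The measure $\nu$ is rigid and $b\preceq[\nu]$. Lemma 3.4, with $\nu$ in place of $\lambda$, gives a positive $\sigma\ll\nu$ with
$$[\sigma]=b+b',\qquad b'\in P,\quad|b'|\le|b|/4 .$$
Since $b'\preceq[\sigma]$, the same lemma gives a positive $\tau\ll\nu$ with
$$[\tau]=b'+b'',\qquad b''\in P,\quad|b''|\le|b|/4 .$$
In particular $|\sigma|+|\tau|\le\frac74|b|$.

For $0<r<1$, let $\xi_r=(r\sigma-\nu)^+$. By dominated convergence,
$$|\xi_r|=r\int\Big(\frac{d\sigma}{d\nu}-\frac1r\Big)^+d\nu=o(r)\qquad(r\to0).$$
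The measure $\nu_r=\nu-r\sigma+\xi_r+r\tau$ is positive, and
$$[\nu_r]=a+(1-r)b+rb''+[\xi_r].$$
Hence $\nu_r\in S$. But
$$|\nu|-|\nu_r|\ge\tfrac34r|b|-o(r)\qquad\text{and}\qquad\|\nu-\nu_r\|\le\tfrac74r|b|+o(r).$$
Since $\frac34>\frac7{16}$, this contradicts (3.4) for small $r$. Therefore $b=0$. □

*Proof of Theorem 3.1.* Suppose that $\lambda=\mu_1+\mu_2$ is rigid. Call two nonzero positive measures $\alpha,\beta\ll\lambda$ *matched* if $[\alpha]=[\beta]$. Lemma 3.5, applied to $\beta$, gives the following rule, which may also be used with the roles of $\alpha$ and $\beta$ exchanged.

(∗) If $\alpha,\beta$ are matched and $E$ is a Borel set with $\alpha(E)>0$, then $\alpha|_E$ is matched with some $\beta'\ll\beta$.

The positive and negative parts $\alpha,\beta$ of $\mu_1-\mu_2$ are matched and mutually singular. Choose a compact set $E$ with $\alpha(E)>0=\beta(E)$, and apply (∗). Then choose a compact set $T$, disjoint from $E$, with $\beta'(T)>0$, and apply (∗) on the other side. We obtain matched measures carried by $E$ and $T$.

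Since $A$ separates points and $E\times T$ is compact, there are $\delta>0$ and a map $G:\Omega\to\mathbb{R}^N$ with components in $A$ such that $\|G(s)-G(t)\|\ge\delta$ for all $s\in E$ and $t\in T$. Partition $E$ and $T$ into finitely many Borel sets whose images under $G$ have diameter at most $\delta/3$. Two more applications of (∗) give matched measures carried by single pieces $E'\subseteq E$ and $T'\subseteq T$.

The mean values of $G$ with respect to these two measures coincide. This common value is within $\delta/3$ of $G(s)$ for $s\in E'$, and within $\delta/3$ of $G(t)$ for $t\in T'$. This contradicts the choice of $\delta$. □

We can now weaken the hypotheses of the lattice form and of the algebra form of the Stone–Weierstrass theorem. The algebra form corresponds to $p=2$ in (c).

**Theorem 3.6.** *Let $A\subseteq C(\Omega)$ be a linear subspace that contains $1$ and separates points. Each of the following conditions implies that $A$ is dense in $C(\Omega)$.*

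(a) *There is $C<2$ such that for all $u,v\in A^+$ some $w\in A$ satisfies $\max(u,v)\le w\le C\max(u,v)$.*

(b) *There is $C<3/2$ such that for all $u\in A^+$ some $w\in A$ satisfies $\max(u,1)\le w\le C\max(u,1)$.*

(c) *There are $p>1$ and $C<2^{p-1}$ such that for all $u\in A^+$ some $w\in A$ satisfies $u^p\le w\le Cu^p$.*

*The implications fail for $C=2$, $C=3/2$ and $C=2^{p-1}$, respectively.*

*Proof.* Suppose that $A$ is not dense. Then a nonzero signed measure annihilates $A$, and its normalized positive and negative parts satisfy the hypothesis of Theorem 3.1. Apply that theorem with $0<\varepsilon<1$, taking $p=1$ in cases (a) and (b). After exchanging $(u,a)$ with $(v,b)$ if necessary, we have $|a|\le\frac12\le|b|$. By (3.1),
$$a(u)=\int u\,d\nu-b(u)\ge1-\varepsilon,\qquad\text{and likewise}\qquad b(v)\ge1-\varepsilon.$$
We estimate $\int w\,d\nu=a(w)+b(w)$ from both sides. In case (a),
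$$2-2\varepsilon\le a(u)+b(v)\le\int w\,d\nu\le C(1+\varepsilon).$$
In case (b),
$$\tfrac32-\varepsilon\le a(u)+b(1)\le\int w\,d\nu\le C(1+\varepsilon).$$
In case (c), write $a=[\alpha]$ with $\alpha\ge0$. By Hölder's inequality,
$$2^{p-1}(1-\varepsilon)^p\le\frac{a(u)^p}{|a|^{p-1}}\le\int u^p\,d\alpha\le a(w)\le\int w\,d\nu\le C(1+\varepsilon)^p.$$
Letting $\varepsilon\to0$ contradicts the bound on $C$ in each case.

For sharpness, let $A$ be the space of affine functions on $\Omega=\{0,1,2\}$, which is not dense. In (a), take $w=u+v$. In (b) and (c), let $w\in A$ agree at the points $0$ and $2$ with $\max(u,1)$ and with $u^p$, respectively. The lower bounds at the point $1$ follow from convexity. The upper bounds follow from the inequalities
$$\max(s,1)+\max(t,1)\le1+\max(s+t,1)\le3\max\Big(\frac{s+t}2,1\Big),\qquad s^p+t^p\le(s+t)^p,$$
which hold for $s,t\ge0$. □

## 4. Archimedean Order

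Let $K$ be a compact convex subset of a locally convex Hausdorff space, and let $A(K)$ be the space of continuous affine functions on $K$. We use two standard facts.

- An Archimedean space with an order unit $e$ that is complete in $\|\cdot\|_e$ is order isomorphic to some $A(K)$, with $e$ corresponding to $1$. This is Kadison's representation theorem [2, Chapter II, §1].
- If $h\in C(K)$ and $s$ is an extreme point of $K$, then $h(s)=\inf\{z(s):z\in A(K),\ z\ge h\}$ [10, Proposition 3.1].

**Theorem 4.1.** *Let $V$ be a directed, Archimedean, uniformly complete ordered vector space that is not a lattice. Then $\gamma(V)=2$, and $\rho(V,e)\ge3/2$ for every order unit $e$ of $V$.*

*Proof.* Suppose first that $V$ has an order unit $e$, and identify $(V,e)$ with $(A(K),1)$. Let $\Omega$ be the closure of the set of extreme points of $K$. By the Krein–Milman theorem, restriction to $\Omega$ is an isometric order isomorphism of $V$ onto a closed subspace $A\subseteq C(\Omega)$. This subspace contains $1$ and separates points.

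Let $w$ be a $C$-supremum of $u,v\in V^+$. By the second fact above, $w\le C\max(u,v)$ at every extreme point. By continuity,
$$\max(u,v)\le w\le C\max(u,v)\quad\text{on }\Omega .$$
If $\gamma(V)<2$ or $\rho(V,e)<3/2$, then Theorem 3.6 gives $A=C(\Omega)$. So $V$ is a lattice, contrary to the hypothesis.

Now let $V$ be arbitrary, and suppose that all positive pairs have $C$-suprema for some $C<2$. A $C$-supremum $w$ of $u,v$ satisfies $0\le w\le C(u+v)$, so it lies in every $V_e$ that contains $u$ and $v$. By the first part, every $V_e$ is a lattice.

Given $u,v\in V^+$, let $s$ be their supremum in $V_{u+v}$. Let $z\in V$ be any upper bound of $u$ and $v$, and let $s'$ be their supremum in $V_{u+v+z}$. Then $0\le s'\le u+v$, so $s'\in V_{u+v}$, and therefore $s\le s'\le z$. Thus $s$ is the supremum of $u$ and $v$ in $V$. Since $V$ is directed, every pair can be translated into $V^+$. So $V$ is a lattice, again a contradiction. □

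The bound $3/2$ is attained by $W_{1/2}$ of Example 2.6. Completeness cannot be omitted: the polynomials on $[0,1]$ do not form a lattice, but the Weierstrass theorem shows that they have $\rho=1$ for the order unit $1$.

The Choquet–Meyer theorem says that $K$ fails to be a simplex exactly when two different maximal probability measures have the same barycenter [10, Section 10]. Our last result says how different they can always be taken to be. In financial terms, some payoff is almost riskless under one of the measures, while under the other it is almost worthless about half of the time or more.

**Theorem 4.2.** *Suppose that $K$ is not a Choquet simplex, and let $0<\varepsilon<1$. Then there are maximal probability measures $\mu,\nu$ on $K$ with the same barycenter, and $u\in A(K)^+$, such that*
$$\int|u-1|\,d\nu<\varepsilon\qquad\text{and}\qquad\mu\{u<\varepsilon\}>\tfrac12-\varepsilon .$$
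*If $K$ is a square, the constant $\frac12$ cannot be increased.*

*Proof.* Take maximal probability measures $\mu_1\ne\mu_2$ with the same barycenter. Apply Theorem 3.1 to $A(K)\subseteq C(K)$, with $p=1$ and with $\varepsilon^2$ in place of $\varepsilon$. As before, we may assume that $|b|\ge\frac12$.

By Mokobodzki's criterion, a positive measure is maximal if and only if every continuous function agrees almost everywhere with its upper envelope [10, Section 10]. So maximality passes to sums and to absolutely continuous positive measures, and $\nu$ is maximal. The functionals $a$ and $b$ are nonnegative multiples of point evaluations, so they are represented by maximal positive measures $\alpha$ and $\beta$. Put $\mu=\alpha+\beta$. Then $[\mu]=[\nu]$ and $\beta\{u\ge\varepsilon\}\le b(u)/\varepsilon<\varepsilon$, which proves the first assertion.

If $K$ is a square, the maximal measures are those carried by the vertices, and restriction to the vertices identifies $A(K)$ with $W_{1/2}$. Let $\mu,\nu$ be maximal probability measures with the same barycenter, and let $u\in A(K)^+$ satisfy $\int|u-1|\,d\nu<\varepsilon$. By Theorem 2.5 and Example 2.6, $u$ and $1$ have a $\frac32$-supremum $w$. By Lemma 2.1,
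$$\int u\,d\mu+(1-\varepsilon)\,\mu\{u<\varepsilon\}\le\int\max(u,1)\,d\mu\le\int w\,d\mu=\int w\,d\nu\le\tfrac32(1+\varepsilon).$$
Since $\int u\,d\mu>1-\varepsilon$, we obtain $\mu\{u<\varepsilon\}\le(1+5\varepsilon)/(2-2\varepsilon)$, which tends to $\frac12$ as $\varepsilon\to0$. □
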